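# An All-or-Nothing Separation of Membership Privacy between One- and Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether one hidden layer is enough to make a max-margin classifier reveal its training set. Existing proofs of *confidence collapse*, in which training samples receive identical confidence scores, need nearly orthogonal data and hence fewer samples than dimensions. We prove two separations for i.i.d. data with many more samples than dimensions. a) For every $\varepsilon>0$ there is a fixed, linearly separable distribution on which, for all large $n$, both the one-layer and the two-layer ReLU max-margin classifier have zero test error with high probability. The one-layer classifier equals a fixed vector except with exponentially small probability, so it resists every membership attack. The confidence scores of the two-layer classifier identify an expected $1-\varepsilon$ fraction of the members with no false positives. b) For every isotropic log-concave input distribution on $\mathbb R^d$, every balanced labeling and $d\,\mathrm{polylog}(d)\le n\le e^d$, the two-layer classifier exposes $\tilde\Omega(n^{2/3}d^{1/3})$ members in the same way. A one-layer classifier exposes $O(d)$.

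## 1 Introduction

A membership inference attack receives a trained model and a sample, and decides whether the sample was used in training (Shokri et al., 2017). The most damaging attacks name members while making almost no false accusations (Carlini et al., 2022). It is therefore important to know which design choices make such attacks possible.

Anonymous proposed that depth is one of them. That paper shows that a two-layer ReLU network trained on nearly orthogonal data gives all training samples the same absolute confidence. A fresh sample almost surely gets a different value, so an equality test identifies the members. The paper also gives a four-point dataset on which a one-layer network does not collapse.

This leaves the main question open. Near-orthogonality requires $n<d$, and on Gaussian data with $d\gg n\log n$ a one-layer network collapses too (Hsu et al., 2021). The known leak could thus be due to dimension rather than depth. Anonymous also suggests that more data would remove it. We show that the hidden layer itself causes leakage, and that the leak can be almost total at arbitrarily large sample sizes.

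### 1.1 Main Results

**Threat model.** A model is trained on $n$ i.i.d. samples from $\mathcal D$. The *advantage* of an attack is its probability of accepting a random training sample minus its probability of accepting a fresh sample (Yeom et al., 2018). Against one-layer networks we allow every attack, including those that see the weights. Against two-layer networks we use only the *equality attack* of Anonymous: with the network $\Phi$ scaled to margin $1$, accept $x$ if $|\Phi(x)|=1$.

**Definition 1 (collapsed samples).** A training sample $(x_i,y_i)$ is *collapsed* if $y_i\Phi(x_i)=1$ for every two-layer max-margin network $\Phi$. We write $m$ for the number of collapsed samples.

**Theorems 1, 2 and 3 (informal).**

*a) For every $\varepsilon>0$ there is one distribution such that, as $n\to\infty$, both classifiers generalize perfectly, every attack on the one-layer network has exponentially small advantage, and the equality attack on the two-layer network has advantage at least $1-\varepsilon$.*

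*b) For isotropic log-concave inputs, balanced labels and $d\,\mathrm{polylog}(d)\le n\le e^d$, the equality attack on the two-layer network has advantage $\tilde\Omega((d/n)^{1/3})$. On linearly separable data, every attack on the one-layer network has advantage $O(d/n)$.*

Part a) is the largest gap possible, up to $\varepsilon$. Part b) shows that a polynomial gap occurs on standard distributions, such as Gaussian inputs labeled by a halfspace.

### 1.2 Analytical Techniques

**Two-layer ReLU networks.** When $n\gg d$ the Gram matrix is singular, and arguments based on diagonal dominance are unavailable. We instead show that a sparse vector of dual multipliers cannot be optimal. For a), the dual problem asks for the best quadrature rule on a union of circles. We bound its value above and below at order $n^{-2}$ with nearly equal constants. This is precise enough to detect the omission of a small fraction of the samples. For b), Bernstein's polynomial inequality shows that few collapsed samples force a small network norm, while isoperimetry forces a large one.

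**One-layer networks.** Here a convex hull computation and a leave-one-out coupling suffice.

## 2 Related Works

**Membership inference and confidence collapse.** Vardi et al. (2022) showed that nearly orthogonal samples all lie on the margin of a two-layer ReLU network. Anonymous, Aubinais et al. (2023) and Smorodinsky et al. (2024) derive membership leakage in this regime. These results cover all KKT points, but need $n<d$. Anonymous lifts the size restriction by appending a separate one-hot code to each sample, which raises the dimension above $n$. Yeom et al. (2018) showed that a maliciously designed training algorithm can leak without overfitting. In our first result, ordinary margin maximization does so.

**Support vector proliferation.** Linear classifiers place all samples on the margin in high dimension (Muthukumar et al., 2021; Hsu et al., 2021; Ardeshir et al., 2021). Kaushik et al. (2023) extend this to kernels of large effective dimension. We know of no earlier proof of near-total collapse for two-layer max-margin networks in fixed dimension as $n\to\infty$.

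**Max-margin networks.** Their convex formulation is standard (Bengio et al., 2006; Bach, 2017). They are the limits of global minimizers of the logistic loss with vanishing weight decay (Wei et al., 2019). Chizat and Bach (2020) connect them to infinite-width gradient flow. Our Lemma 6 adapts an idea of Bubeck et al. (2020), who perturb a random neuron to memorize data approximately with small weights. We need an exact statement and prove it in dual form. Our use of isoperimetry is in the spirit of Bubeck and Sellke (2021).

## 3 Preliminaries

**Notation.** We write $\sigma(t)=t_+=\max(t,0)$, and $\|\cdot\|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change between lines. Constants written $C_M,c_M$ may depend on $M$.

**The two classifiers.** We use the architectures of Anonymous. A two-layer network is $\Phi(x)=\sum_{j=1}^k v_j\sigma(w_j\cdot x)$, and we assume $k\ge n+1$. A *max-margin network* is a global minimizer of

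$$\tfrac12\sum_j\big(v_j^2+\|w_j\|^2\big)\quad\text{subject to}\quad y_i\Phi(x_i)\ge1\ \text{ for all } i. \tag{1}$$

Let $B$ be the optimal value. By rescaling neurons, $B$ is also the least feasible *total weight* $\sum_j|v_j|\|w_j\|$. In particular, max-margin networks are $B$-Lipschitz.

The one-layer classifier $w\cdot x+b$ minimizes $\|w\|^2+b^2$ under the same constraints. It is the limit direction of gradient descent (Soudry et al., 2018). Our one-layer results also hold with $b$ fixed to $0$.

**Duality.** For $\lambda\in\mathbb R_{\ge0}^n$ put $H_\lambda(w)=\sum_i\lambda_iy_i\sigma(w\cdot x_i)$.

**Lemma 1.** *If (1) is feasible, then*
$$B=\max\Big\{\sum_i\lambda_i:\ \lambda\ge0,\ |H_\lambda(w)|\le\|w\|\text{ for all }w\Big\}.$$
*For any maximizer $\lambda$, every sample with $\lambda_i>0$ is collapsed. Every nonzero neuron of a max-margin network satisfies $H_\lambda(w_j)=\operatorname{sign}(v_j)\|w_j\|$.*

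*Proof.* Let $K$ be the convex hull of the vectors $\pm(\sigma(w\cdot x_i))_{i\le n}$ with $\|w\|\le1$. By Carathéodory's theorem, $n+1$ neurons realize any point of $K$. The minimax theorem gives
$$1/B=\max_{z\in K}\min_i y_iz_i=\min_{p}\max_{\|w\|\le1}|H_p(w)|,$$
where $p$ ranges over probability vectors. This is the stated formula. For optimal $\lambda$ and $\Phi$,
$$B=\sum_i\lambda_i\le\sum_i\lambda_iy_i\Phi(x_i)=\sum_jv_jH_\lambda(w_j)\le B,$$
so equality holds term by term. ∎

## 4 Two-Layer Networks Leak Membership at Large Sample Sizes

### 4.1 Near-Total Collapse on a Fixed Distribution

Fix an integer $M$ and put $\eta=M^{-1/6}$. For an angle $\theta$ and a category $a\in[M]$, let

$$c(\theta)=(\cos\theta,\sin\theta),\qquad r(\theta)=(1,\cos\theta,\sin\theta),$$
$$x(\theta,a)=\big(c(\theta),\ \sqrt{\eta M}\;e_a\otimes r(\theta)\big)\in\mathbb R^{3M+2}.$$

To sample from $\mathcal D_M$, draw $\theta$, $a$ and $y\in\{\pm1\}$ independently and uniformly. The input is $(x(\theta,a),0)$ if $y=1$, and $(0,x(\theta,a))$ if $y=-1$. Each class is a union of $M$ circles in dimension $d=6M+4$. The distribution has no atoms and does not depend on $n$.

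**Theorem 1.** *Let $M$ be larger than an absolute constant, and train on $n$ i.i.d. samples from $\mathcal D_M$.*

*a) $\displaystyle\liminf_{n\to\infty}\mathbb E[m/n]\ge1-Cd^{-1/24}$.*

*b) With probability tending to $1$, every max-margin network satisfies $y\Phi(x)=1+o(1)$ uniformly on the support of $\mathcal D_M$, and*
$$\Pr_{x}\big(\big||\Phi(x)|-1\big|\le\delta\big)\le Ck\sqrt\delta\qquad\text{for all }\delta\ge0.$$

By b), the test error is zero, and the generalization gap vanishes for every continuous loss. Yet the equality attack has no false positives, and by a) it finds almost all members. A tolerance $\delta=o(k^{-2})$ gives the same asymptotic advantage, so $O(\log k)$ bits of the score suffice. An attacker who does not know the scale of $\Phi$ can read it from one random known member, which is collapsed with probability $\mathbb E[m/n]$.

**Proof sketch.** The proof has four steps.

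*Step 1.* The multipliers define a quadrature rule on each circle. The dual problem minimizes a cost $\Gamma$ over such rules. The uniform measure has the least possible cost, $\Gamma_0$.

*Step 2.* A near-optimal rule whose nodes leave gaps $g$ has excess cost at least $(1-C\eta)\frac{\eta}{6\pi}\sum g^3$, averaged over the circles.

*Step 3.* A modified trapezoid rule attains this value for the gaps of the whole sample, up to a factor $1+C\eta$ in expectation. The modification handles rare irregular stretches of the sample, which would otherwise dominate as $n\to\infty$.

*Step 4.* Omitting a sample merges two gaps and increases $\sum g^3$. Hence the optimal rule omits few samples.

Appendix A gives the full proof.

### 4.2 Polynomial Collapse on Every Log-Concave Distribution

**Theorem 2.** *Let $2\le d<n$ and $\Lambda=n^{1/d}\log n$. Let $x$ be isotropic and log-concave in $\mathbb R^d$. Let $y$ be any label, possibly noisy, that takes each value with probability at least $\rho$. With probability at least $1-C/n$,*
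$$m\ \ge\ \frac{(\rho n)^{2/3}d^{1/3}}{C\Lambda^{C}}-d .$$

For $n\le e^d$ we have $\Lambda\le e\log n$, so the loss is polylogarithmic. The set $\{|\Phi|=1\}$ lies in finitely many hyperplanes, as Anonymous observes. The equality attack therefore finds all $m$ collapsed samples with no false positives.

**Proof sketch.** A deterministic inequality gives $m+d\gtrsim dB^2$. A margin bound shows that fresh samples have margin below $1/2$ with probability $\lesssim B^2d/n$. On the other hand, a $B$-Lipschitz function must pass gradually between the classes, so this probability is $\gtrsim\rho/B$. Hence $B\gtrsim(\rho n/d)^{1/3}$. Here $\gtrsim$ and $\lesssim$ hide powers of $\Lambda$. Appendix B gives the full proof.

## 5 One-Layer Networks Preserve Membership Privacy

**Theorem 3.**

*a) The distribution $\mathcal D_M$ is linearly separable through the origin. Except with probability $2de^{-n/(2d)}$, the one-layer classifier equals a fixed classifier with zero test error. Every attack has advantage at most $4de^{-n/(2d)}$.*

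*b) For any distribution whose samples are almost surely linearly separable, every attack on the one-layer classifier has advantage at most $2(d+1)/n$.*

*c) If the inputs have a density, then almost surely no nonconstant affine function has the same absolute value on more than $2d$ training inputs.*

Parts a) and b) give the one-layer sides of the two separations. Part c) also covers labels that are not linearly separable.

**Proof sketch.** On $\mathcal D_M$, the solution is determined once each class mean lies in the convex hull of that class's samples. In general, at most $d+1$ samples determine the solution, which is the classical leave-one-out argument (Vapnik, 1998). Appendix C gives the full proof.

## 6 Discussion and Conclusion

**Limitations.** Our two-layer results concern global solutions of (1), without hidden biases. Finite-width gradient flow is guaranteed only to approach KKT points (Lyu and Li, 2020), and we do not prove that it finds a global solution. Some optimality assumption is necessary: on $\mathcal D_M$, the two-neuron network that reproduces the classifier of Theorem 3a is, with high probability, a KKT point that leaks nothing. The distribution $\mathcal D_M$ has no density. We have not optimized the exponent $1/24$, and we prove no matching upper bound for Theorem 2.

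On the same data and with the same perfect accuracy, one hidden layer can move a max-margin classifier from essentially complete membership privacy to almost none. Neither more data nor a vanishing generalization gap rules this out.

## References

Anonymous. A separation law of membership privacy between one- and two-layer networks. Manuscript under review.

N. Ardeshir, C. Sanford, D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. NeurIPS, 2021.

E. Aubinais, E. Gassiat, P. Piantanida. Fundamental limits of membership inference attacks on machine learning models. arXiv:2310.13786, 2023.

F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

Y. Bengio, N. Le Roux, P. Vincent, O. Delalleau, P. Marcotte. Convex neural networks. NeurIPS 18, 2006.

S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

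S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.

N. Carlini, S. Chien, M. Nasr, S. Song, A. Terzis, F. Tramèr. Membership inference attacks from first principles. IEEE S&P, 2022.

L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.

D. Hsu, V. Muthukumar, J. Xu. On the proliferation of support vectors in high dimensions. AISTATS, 2021.

C. Kaushik, A. McRae, M. Davenport, V. Muthukumar. New equivalences between interpolation and SVMs: kernels and structured features. arXiv:2305.02304, 2023.

B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. arXiv:2303.14938, 2023.

K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, A. Sahai. Classification vs regression in overparameterized regimes: does the loss function matter? JMLR, 2021.

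R. Shokri, M. Stronati, C. Song, V. Shmatikov. Membership inference attacks against machine learning models. IEEE S&P, 2017.

G. Smorodinsky, G. Vardi, I. Safran. Provable privacy attacks on trained shallow neural networks. arXiv:2410.07632, 2024.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

N. Srebro, K. Sridharan, A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

G. Vardi, G. Yehudai, O. Shamir. Gradient methods provably converge to non-robust networks. arXiv:2202.04347, 2022.

C. Wei, J. D. Lee, Q. Liu, T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. NeurIPS, 2019.

S. Yeom, I. Giacomelli, M. Fredrikson, S. Jha. Privacy risk in machine learning: analyzing the connection to overfitting. IEEE CSF, 2018.

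## A Proof of Theorem 1

Throughout, $M$ is large and fixed, so $\eta$ is small. The notation $o(\cdot)$ refers to $n\to\infty$. We write $\operatorname{avg}_a$ for $M^{-1}\sum_{a\le M}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

### A.1 Reduction to quadrature

Split a neuron as $(w,w')$ according to the two halves of the input. Then $H_\lambda(w,w')=H_+(w)-H_-(w')$, where $H_\pm\ge0$ involves only the class $\pm1$. The dual constraint is equivalent to the pair of constraints $H_+(w)\le\|w\|$ and $H_-(w')\le\|w'\|$. The dual problem therefore splits, and by symmetry we treat only the positive class.

A *rule* is a tuple $p=(p_a)$ of nonnegative measures on $\mathbb T$ with $\operatorname{avg}_ap_a(\mathbb T)=2\pi$. Define
$$F_p(w)=\operatorname{avg}_a\int\sigma(w\cdot x(\theta,a))\,dp_a(\theta),\qquad \Gamma(p)=\max_w\big[2F_p(w)-\|w\|^2\big].$$
By homogeneity,
$$\Gamma(p)=\max_{\|w\|=1}F_p(w)^2=\max_{A_1,\dots,A_M\subseteq\mathbb T}\Big\|\operatorname{avg}_a\int_{A_a}x(\theta,a)\,dp_a\Big\|^2. \tag{2}$$

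Let $\lambda$ be dual optimal, with sum $B_+$ over the positive class. Place mass $2\pi M\lambda_i/B_+$ at the angle of each positive sample, on its own circle. The resulting rule $p^*$ minimizes $\Gamma$ among rules supported on the sample, and $B_+=2\pi/\sqrt{\Gamma(p^*)}$. By Lemma 1, every sample in its support is collapsed.

Suppose $w$ attains $\Gamma(p)$. Let $A_a=\{\theta:w\cdot x(\theta,a)>0\}$ and $z=\operatorname{avg}_a\int_{A_a}x\,dp_a$. The function $u\mapsto2u\cdot z-\|u\|^2$ lies below the objective and equals it at $w$. Hence $w=z$. Writing $\omega=\operatorname{avg}_a\int_{A_a}c\,dp_a$ and $U_a=\int_{A_a}r\,dp_a$, we obtain
$$w\cdot x(\theta,a)=\omega\cdot c(\theta)+\eta\,U_a\cdot r(\theta),\qquad\Gamma(p)=\|w\|^2=\|\omega\|^2+\eta\operatorname{avg}_a\|U_a\|^2. \tag{3}$$

Let $F_0$ and $\Gamma_0$ correspond to the uniform rule $p_a=d\theta$.

**Lemma 2.** *We have $\Gamma_0\ge4$. There is $\varphi\in(\pi/2,\pi/2+C\eta)$ such that the maximizers for the uniform rule are exactly*
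$$w_\alpha=\operatorname{avg}_a\int_{\alpha-\varphi}^{\alpha+\varphi}x(\theta,a)\,d\theta,\qquad\alpha\in\mathbb T.$$
*The function $w_\alpha\cdot x(\theta,a)=2\eta\varphi+2(1+\eta)\sin\varphi\cos(\theta-\alpha)$ is positive exactly on $(\alpha-\varphi,\alpha+\varphi)$. Its slope at both zeros has absolute value $J=2+O(\eta)$.*

*Proof.* Taking every $A_a$ in (2) to be the same half circle gives $\Gamma_0\ge4$. At a maximizer, $\|U_a\|\le9$ and $\|\omega\|\le2$, so (3) gives $\|\omega\|=2+O(\eta)$.

Let $h(\xi)=\int\sigma(\xi\cdot r(\theta))\,d\theta$ for $\xi\in\mathbb R^3$. If $\xi$ is within $9\eta$ of $(0,\omega)$, then $\xi\cdot r$ has two simple zeros $t_\pm$, with absolute slope $J_\xi=2+O(\eta)$. Thus $h$ is smooth there, and
$$\nabla^2h(\xi)=J_\xi^{-1}\sum_\pm r(t_\pm)r(t_\pm)^{\top}. \tag{4}$$
The map $\xi\mapsto(0,\omega)+\eta\nabla h(\xi)$ is therefore a contraction of this ball. By (3), each $(0,\omega)+\eta U_a$ is a fixed point. So all $A_a$ equal one arc $(\alpha-\varphi,\alpha+\varphi)$, with $\varphi=\pi/2+O(\eta)$.

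The formula for $w_\alpha\cdot x$ now follows from (3). Its vanishing at the endpoints means $2\eta\varphi+(1+\eta)\sin2\varphi=0$. The left side is strictly decreasing near $\pi/2$ and positive at $\pi/2$, so $\varphi$ is unique and exceeds $\pi/2$. Rotating $\theta$ acts orthogonally on $x(\theta,a)$, so every $\alpha$ occurs. ∎

Put $r_\pm=r(\alpha\pm\varphi)$. We will use
$$\|r_\pm\|^2=2,\qquad r_+\cdot r_-=2\cos^2\varphi\le C\eta^2. \tag{5}$$

### A.2 A lower bound for every rule

For a nonempty finite set $Z\subset\mathbb T$, let $S(Z)$ be the sum of the cubed lengths of its gaps.

**Lemma 3.** *Every rule has $\Gamma(p)\ge\Gamma_0$. If $p$ is finitely supported and $\Gamma(p)\le\Gamma_0+c_M$, then $1\le p_a(\mathbb T)\le7$ for all $a$, and*
$$\Gamma(p)-\Gamma_0\ge(1-C\eta)\frac{\eta}{6\pi}\operatorname{avg}_aS(\operatorname{supp}p_a).$$

*Proof.* In (2), take every $A_a=(\alpha-\varphi,\alpha+\varphi)$. The vector obtained is $w_\alpha+z_\alpha$, where $z_\alpha=\operatorname{avg}_a\int_{A_a}x\,(dp_a-d\theta)$. The cross term is
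$$w_\alpha\cdot z_\alpha=\operatorname{avg}_a\int\sigma(w_\alpha\cdot x(\theta,a))\,(dp_a-d\theta).$$
Its average over $\alpha$ is zero, because the averaged integrand is independent of $(\theta,a)$ and the total masses agree. Dropping the first two coordinates of $z_\alpha$ gives
$$\Gamma(p)-\Gamma_0\ge\frac{\eta}{2\pi}\operatorname{avg}_a\int\|V_a(\alpha)\|^2d\alpha,\qquad V_a(\alpha)=\int_{\alpha-\varphi}^{\alpha+\varphi}r\,(dp_a-d\theta). \tag{6}$$

Fix $a$ and write $V_a=Y_+r_++Y_-r_-+Y_0r_0$, where $r_0$ is the normalized cross product of $r_+$ and $r_-$. By (5), this basis and its dual have bounded derivatives in $\alpha$. As measures in $\alpha$,
$$\begin{aligned}dY_\pm&=\pm\big(dp_a(\alpha\pm\varphi)-d\alpha\big)+O(\|V_a\|)\,d\alpha,\\ dY_0&=O(\|V_a\|)\,d\alpha.\end{aligned} \tag{7}$$

Since $\|V_a\|\le CM$ and $p_a\ge0$, each of the three functions has derivative bounded on one side by a constant depending only on $M$. Each therefore satisfies $\|Y\|_\infty^3\le C_M\int Y^2$. By (6), a small enough $c_M$ ensures $\|V_a\|\le\eta$ almost everywhere.

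The first coordinate of $V_a$ now shows that almost every arc of length $2\varphi$ has $p_a$-mass within $\eta$ of $2\varphi$. Two opposite arcs cover $\mathbb T$, which gives the mass bounds.

While $\alpha+\varphi$ runs through a gap of $\operatorname{supp}p_a$ of length $g$, (7) gives $Y_+'\le-(1-C\eta)$. On that interval,
$$\int Y_+^2\ge\frac1{2g}\iint\big(Y_+(\alpha)-Y_+(\alpha')\big)^2d\alpha\,d\alpha'\ge(1-C\eta)\frac{g^3}{12}.$$
The same argument applies to $Y_-$. By (5), $\|V_a\|^2\ge(2-C\eta^2)(Y_+^2+Y_-^2)$. Hence $\int\|V_a\|^2\ge(1-C\eta)S(\operatorname{supp}p_a)/3$, and (6) finishes the proof. ∎

### A.3 An upper bound

We now describe a rule by its Peano kernels. These are continuous periodic functions $Q_a$ with $dp_a=d\theta+Q_a''$ in the sense of distributions. Let $s=\eta+C_1\eta^2$, where $C_1$ is a large absolute constant, and define
$$Q^\sharp(t)=\max_{u\in\mathbb R}\Big[Q(t+u)-\frac{u^2}{2s}\Big].$$

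**Lemma 4.** *Let $q\in\mathbb R$, and suppose $\kappa=\max_a\|Q_a-q\|_\infty\le c_M$. Then*
$$\Gamma(p)-\Gamma_0\le4J\max_t\big[\operatorname{avg}_aQ_a^\sharp(t)-q\big]+C\int\big|\operatorname{avg}_aQ_a-q\big|+C_M\kappa^{3/2}.$$

*Proof.* Subtracting $q$ from every $Q_a$ does not change $p$, so assume $q=0$. Let $f_a(\theta)=\sigma(w\cdot x(\theta,a))$. Two integrations by parts give
$$F_p(w)-F_0(w)=\operatorname{avg}_a\int Q_a\,f_a''. \tag{8}$$
This is at most $C_M\kappa\|w\|$ in absolute value.

Let $w$ attain $\Gamma(p)$. Then $w$ maximizes $2F_0-\|\cdot\|^2$ up to an error $C_M\kappa$. By compactness and Lemma 2, it is as close as we wish to the circle $\{w_\alpha\}$, provided $c_M$ is small. Let $\alpha$ be the angle of the first two coordinates of $w$, and write
$$\Delta=w-w_\alpha=(\delta\,c(\alpha),\Delta_1,\dots,\Delta_M).$$
Then $\Delta\cdot x(\alpha\pm\varphi,a)=\delta\cos\varphi+\sqrt{\eta M}\,\Delta_a\cdot r_\pm$. By (5) and Cauchy–Schwarz,
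$$Z:=\operatorname{avg}_a\sum_\pm\big(\Delta\cdot x(\alpha\pm\varphi,a)\big)^2\le(2\eta+C\eta^2)\|\Delta\|^2.$$
Taylor's formula and (4) give
$$\begin{aligned}2F_0(w)-\|w\|^2&=\Gamma_0-\|\Delta\|^2+Z/J+O_M(\|\Delta\|^3)\\&\le\Gamma_0-(1-C\eta)\|\Delta\|^2.\end{aligned}$$
In particular, $\|\Delta\|\le C_M\sqrt\kappa$.

The kinks of $f_a$ lie at $\alpha\pm\varphi+u_{a\pm}$, where $|u_{a\pm}|=|\Delta\cdot x(\alpha\pm\varphi,a)|/J+O_M(\|\Delta\|^2)$. Thus $\operatorname{avg}_a\sum_\pm u_{a\pm}^2\le(2\eta+C\eta^2)\|\Delta\|^2/J^2$. Since $J=2+O(\eta)$, a large enough $C_1$ gives
$$2F_0(w)-\|w\|^2\le\Gamma_0-2J\operatorname{avg}_a\sum_\pm\frac{u_{a\pm}^2}{2s}. \tag{9}$$

The measure $f_a''$ has an atom of mass $J+O_M(\|\Delta\|)$ at each kink. Its density is within $O_M(\|\Delta\|)$ in $L^1$ of the density for $w_\alpha$, which is bounded by $C$ and independent of $a$. So (8) yields
$$F_p(w)-F_0(w)\le J\operatorname{avg}_a\sum_\pm Q_a(\alpha\pm\varphi+u_{a\pm})+C\int|\operatorname{avg}_aQ_a|+C_M\kappa^{3/2}.$$
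Add twice this inequality to (9). ∎

### A.4 A good rule supported on the sample

Put $N=n/(2M)$ and $L=2\pi/N$. With probability $1-o(1)$, the number of samples on every circle is within $n^{2/3}$ of $N$. From now on we condition on such counts. The sample angles are then independent and uniform. Let $Z_a$ be the set of angles on positive circle $a$, and set
$$q=\frac{1}{24\pi}\,\mathbb E\operatorname{avg}_aS(Z_a).$$

**Lemma 5.** *We have $q\le CL^2$. There is a rule supported on the sample whose Peano kernels satisfy $\|Q_a\|_\infty\le g_{\max}^2/8$, where $g_{\max}$ is the largest gap, and*
$$\max_t\operatorname{avg}_aQ_a^\sharp(t)\le\sqrt{1+s}\,q+\eta^2L^2,\qquad\mathbb E\int|\operatorname{avg}_aQ_a-q|\le C\eta^2L^2.$$

*Proof.* Extend $Z_a$ periodically to $\mathbb R$. For a gap $I$ of $Z_a$, let $g_I$ be its length and $t_I$ its midpoint. Define
$$P_a(t)=\sum_I\Big(\frac{g_I^2}8-\frac{(t-t_I)^2}{2}\Big)_+,\qquad R_a(t)=\sum_I\Big(\frac{g_I^2}8-\frac{(t-t_I)^2}{2(1+s)}\Big)_+.$$
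The function $P_a$ is the Peano kernel of the trapezoid rule: $P_a+t^2/2$ interpolates $t^2/2$ linearly between sample angles. If $t+u\in I$, Cauchy–Schwarz gives
$$P_a(t+u)-\frac{u^2}{2s}\le\frac{g_I^2}8-\frac{(t-t_I)^2}{2(1+s)}. \tag{10}$$
Hence $P_a^\sharp\le R_a$. The summands of $P_a$ and $R_a$ have integrals $g_I^3/12$ and $\sqrt{1+s}\,g_I^3/12$. By rotation invariance, for every $t$,
$$\mathbb E\operatorname{avg}_aP_a(t)=q,\qquad\mathbb E\operatorname{avg}_aR_a(t)=\sqrt{1+s}\,q.$$

*Local estimates.* Let $T_a(t)$ be the largest length of a gap $I$ with $\operatorname{dist}(t,I)\le2g_I$. If $T_a(t)\in[v,2v]$, then one of $C$ fixed intervals of length $v/2$ contains no sample angle. Summing over dyadic $v$ gives $\Pr(T_a(t)>uL)\le Ce^{-cu}$.

The gaps contributing to $R_a(t)$ are disjoint and lie within $2T_a(t)$ of $t$. Therefore $P_a\le R_a\le CT_a^2$ and $|R_a'|\le CT_a$. In particular, $q\le CL^2$.

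Let $X(t)=\operatorname{avg}_aR_a(t)-\sqrt{1+s}\,q$. Call $t$ *bad* if $X(t)>\eta^2L^2=M^{-1/3}L^2$. The circles are independent, so the Marcinkiewicz–Zygmund inequality gives $\|X(t)\|_{L^{28}}\le CL^2M^{-1/2}$. Also $\|X'(t)\|_{L^{28}}\le CL$.

On a fixed interval of length $6ML$ containing $t_0$, we have $\sup X^{28}\le X(t_0)^{28}+28\int|X|^{27}|X'|$. By Hölder's inequality, the expectation of this is at most $CM^{3/2}(L^2M^{-1/2})^{28}$. By Markov's inequality,
$$\Pr(\text{the interval contains a bad point})\le CM^{3/2-28/6}\le CM^{-3}. \tag{11}$$

*Construction.* Call a gap $I$ *marked* if some bad $t$ has $|t-t_I|\le g_I$. For $\theta\in Z_a$, let $D_\theta$ be the largest value of $g_I^2/8$ over marked gaps adjacent to $\theta$, or $0$ if there is none. Let $Q_a(t)+t^2/2$ be the lower convex envelope of the points
$$\big(\theta,\ \theta^2/2-D_\theta\big),\qquad\theta\in Z_a.$$
The envelope is piecewise linear, with breakpoints in $Z_a$. A shift by $2\pi$ changes $t^2/2$ by an affine function, so $Q_a$ is periodic. Thus $d\theta+Q_a''$ is a nonnegative measure of mass $2\pi$ supported on $Z_a$.

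By convexity, $Q_a\le P_a$ everywhere and $Q_a\le0$ on marked gaps. For a lower bound, put
$$E_a(t)=\max_{\theta\in Z_a}\big(D_\theta-(t-\theta)^2/2\big)_+.$$
The tangent to the parabola at $t$, lowered by $E_a(t)$, lies below all the points. Hence $Q_a\ge-E_a$. These bounds give $\|Q_a\|_\infty\le g_{\max}^2/8$.

*The maximum.* If $t$ is not bad, the required bound follows from $Q_a^\sharp\le R_a$. If $t$ is bad, then $Q_a^\sharp(t)\le0$ for every $a$. Indeed, $Q_a(t+u)\le0$ when $t+u$ lies in a marked gap. For an unmarked gap we have $|t-t_I|>g_I$, so the right side of (10) is negative.

*The integral.* Fix $t$. On the gap containing $t$, the function $P_a-Q_a$ is affine, and it is at most $E_a(\theta')$ at each endpoint $\theta'$. If $E_a(\theta')>0$, there is a marked gap $I$ with an endpoint within $g_I/2$ of $\theta'$ and with $E_a(\theta')\le g_I^2/8$.

Either $I$ is no longer than the gap containing $t$, or $\operatorname{dist}(t,I)\le2g_I$. In both cases $g_I\le T_a(t)$, and a bad point lies within $3T_a(t)$ of $t$. By (11),
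$$\mathbb E[P_a(t)-Q_a(t)]\le\mathbb E\big[T_a(t)^2;\,T_a(t)>ML\big]+(ML)^2\cdot CM^{-3}\le CL^2/M.$$
Independence also gives $\mathbb E|\operatorname{avg}_aP_a(t)-q|\le CL^2M^{-1/2}$. Both bounds are at most $C\eta^2L^2$. ∎

### A.5 Completing the proof

Let $\mathcal G$ be the event that all gaps in both classes are at most $n^{-0.9}$. Its complement has probability $o(L^2)$. On $\mathcal G$, the rule of Lemma 5 has $\kappa\le n^{-1.8}$ for large $n$, so $C_M\kappa^{3/2}=o(L^2)$. Also,
$$4J(\sqrt{1+s}-1)q\le2Jsq\le4\eta q+C\eta^2L^2.$$
Since $p^*$ is optimal, Lemmas 4 and 5 show that $\Gamma(p^*)\to\Gamma_0$ uniformly on $\mathcal G$. For large $n$ they also give
$$\mathbb E\big[\Gamma(p^*)-\Gamma_0;\,\mathcal G\big]\le4\eta q+C\eta^2L^2.$$
Lemma 3 now yields $\mathbb E[\operatorname{avg}_aS(\operatorname{supp}p_a^*);\mathcal G]\le24\pi q+C\eta L^2$. By the definition of $q$, and since $S\le(2\pi)^3$,
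$$\mathbb E\Big[\operatorname{avg}_a\big(S(\operatorname{supp}p_a^*)-S(Z_a)\big);\,\mathcal G\Big]\le C\eta L^2. \tag{12}$$

**Part a).** If a gap of $\operatorname{supp}p_a^*$ consists of consecutive sample gaps $g_1,\dots,g_j$, then
$$\Big(\sum_ig_i\Big)^3-\sum_ig_i^3\ge3\sum_{i<j}g_ig_{i+1}(g_i+g_{i+1}).$$
So each omitted sample whose two adjacent gaps are at least $\tau L$ contributes at least $6\tau^3L^3$ to its circle's term in (12). As $NL=2\pi$, such samples make up an expected fraction at most $C\eta/\tau^3+o(1)$. Samples with an adjacent gap shorter than $\tau L$ make up an expected fraction at most $3\tau$.

Taking $\tau=\eta^{1/4}$ and adding the two classes gives $\mathbb E[1-m/n]\le CM^{-1/24}+o(1)$.

**Part b).** Work on $\mathcal G$ with $n$ large. Since $\Gamma(p^*)\ge4$, we have $B_+\le\pi$, and likewise for the negative class. So $B\le2\pi$. By Lemma 3, the gaps of $\operatorname{supp}p_a^*$ tend to zero. The network is $2\pi$-Lipschitz and has $y\Phi=1$ at these nodes. Hence $y\Phi\to1$ uniformly on the support.

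By Lemma 1, a neuron $(w,w')$ with negative output weight has $w=0$, so it vanishes on the positive class. A neuron with positive output weight has $w'=0$, and $w$ is a positive multiple of a maximizer for $p^*$. Scale it to unit norm. By (3) and Lemma 3, the constant term of $w\cdot x(\theta,a)$ is then
$$\eta\,p_a^*(A_a)/\sqrt{\Gamma(p^*)}\in[0,7\eta/2].$$

Each positive circle thus splits into at most $2k$ arcs, on each of which $\Phi=b_0+b_1\cos(\theta-\theta_0)\ge0$ with $0\le b_0\le7\pi\eta\le1/2$. For $\delta\le1/4$, the inequality $|\Phi-1|\le\delta$ forces $|b_1|\ge1/4$. It then confines the cosine to an interval of length $8\delta$, which happens on a set of angles of measure at most $C\sqrt\delta$.

Summing over the arcs proves the bound. The negative class is symmetric, and the case $\delta>1/4$ is trivial. ∎

## B Proof of Theorem 2

### B.1 A bound on sparse multipliers

**Lemma 6.** *Let $u_1,\dots,u_m\in\mathbb R^d$ be unit vectors with $|u_i\cdot u_j|\le\mu$ for $i\ne j$. Let $D\ge2$ satisfy $m\le e^D$ and $1-\mu^2\ge D^{-2}$. If $\big|\sum_i\beta_i|w\cdot u_i|\big|\le\|w\|$ for all $w$, then*
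$$\|\beta\|_1\le CD^6\big(\sqrt m+\sqrt d+\mu\sqrt{md}\big).$$

*Proof.* Let $G\sim N(0,1)$, $\psi(t)=\mathbb E|t+G|$, and $\Psi(w)=\sum_i\beta_i\psi(w\cdot u_i)$. Averaging the hypothesis over a standard Gaussian shift of $w$ gives $|\Psi(w)|\le\|w\|+\sqrt d$.

Put $R=4D^2$, draw $w\sim N(0,R^2I)$, and set
$$v=\sum_i\operatorname{sign}(\beta_i)\sin(w\cdot u_i)\,u_i,\qquad K=\max_j|v\cdot u_j|.$$
We bound $\mathbb E[\nabla\Psi(w)\cdot v]$ from both sides.

*Lower bound.* For $i\ne j$, the conditional variance of $w\cdot u_i$ given $w\cdot u_j$ is at least $R^2/D^2$. Hence
$$\big|\mathbb E[\sin(w\cdot u_i)\mid w\cdot u_j]\big|\le e^{-8D^2}. \tag{13}$$

For the diagonal terms, let $X=w\cdot u_i$, $\tau=R^2/(1+R^2)$ and $b=\tau\sqrt{1+R^2}\in[2,R]$. We have $\psi'(t)=\mathbb E\operatorname{sign}(t+G)$. Conditioning on $X+G$ gives
$$\mathbb E[\psi'(X)\sin X]=e^{-\tau/2}\,\mathbb E\sin(b|G|)=e^{-\tau/2}\sqrt{\tfrac2\pi}\,e^{-b^2/2}\int_0^be^{t^2/2}dt\ge\frac1{3R}.$$
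The last step uses $\int_0^be^{t^2/2}dt\ge(e^{b^2/2}-1)/b$. Since $|\psi'|\le1$,
$$\mathbb E[\nabla\Psi(w)\cdot v]\ge\|\beta\|_1\Big(\frac1{3R}-me^{-8D^2}\Big)\ge\frac{\|\beta\|_1}{4R}. \tag{14}$$

*Moments.* By (13), $\mathbb E\|v\|^2\le2m$. We claim that
$$(\mathbb EK^2)^{1/2}\le CD(1+\mu\sqrt m). \tag{15}$$
If $\mu>1/(8D)$, this follows from $K\le\|v\|$.

Otherwise put $\ell=2\lceil D\rceil\le4D$. For fixed $j$, write $v\cdot u_j=\sum_i\gamma_i\sin(w\cdot u_i)$, where $\|\gamma\|\le1+\mu\sqrt m$. Expand its $\ell$-th power into exponentials with frequencies $\sum_iz_iu_i$, where $z\in\mathbb Z^m$ and $\|z\|_1\le\ell$.

The terms with $z=0$ sum to the corresponding moment with independent uniform phases. By Khintchine's inequality, this is at most $\ell^{\ell/2}\|\gamma\|^\ell$. For $z\ne0$ we have $\|\sum_iz_iu_i\|^2\ge(1-\ell\mu)\|z\|^2\ge1/2$. These terms contribute at most $m^{\ell/2}\|\gamma\|^\ell e^{-R^2/4}\le\|\gamma\|^\ell$ in expectation. Summing over $j$ and using $m^{1/\ell}\le\sqrt e$ proves (15).

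*Upper bound.* If $K=0$, then $\nabla\Psi(w)\cdot v=0$. Otherwise consider the entire function $f(t)=\Psi(w+tv/K)$. On $[-1,1]$ it is bounded by $\|w\|+\|v\|/K+\sqrt d$.

Since $\psi''(z)=\sqrt{2/\pi}\,e^{-z^2/2}$, we have $|f''|\le e^2\|\beta\|_1$ on the complex disc $|t|\le2$. By Cauchy's estimates, the Taylor polynomial of degree $N\ge2$ approximates $f$ on $[-1,1]$ within $5\cdot2^{-N}\|\beta\|_1$. Bernstein's inequality states that a polynomial $P$ of degree at most $N$ has $|P'(0)|\le N\max_{[-1,1]}|P|$. Therefore
$$|\nabla\Psi(w)\cdot v|\le N\Big(\|v\|+K\big(\|w\|+\sqrt d+5\cdot2^{-N}\|\beta\|_1\big)\Big).$$

Take expectations and apply (14), (15) and Cauchy–Schwarz:
$$\|\beta\|_1\le CRN\Big(\sqrt m+D(1+\mu\sqrt m)\big(R\sqrt d+2^{-N}\|\beta\|_1\big)\Big).$$
For $N=\lceil C_2D\rceil$ with $C_2$ large, the coefficient of $\|\beta\|_1$ on the right is at most $1/2$. Rearranging proves the lemma. ∎

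### B.2 Few collapsed samples force a small norm

We use two consequences of Klartag (2023, Theorems 1.1 and 1.2). An isotropic log-concave law in dimension $d'\le d$ has density at most $(C\sqrt{\log d})^{d'}$. It also satisfies, for every Lipschitz $g$,
$$\mathbb E|g-\operatorname{median}g|\le C\sqrt{\log d}\;\mathbb E\|\nabla g\|. \tag{16}$$
Its orthogonal projections are again isotropic and log-concave, and its one-dimensional marginals have exponential tails.

Let $u_i=x_i/\|x_i\|$, and let $\Pi_j$ be the projection onto $u_j^\perp$. Conditioning on $x_j$, the density bound gives, for $i\neq j$,
$$\Pr\big(\|\Pi_jx_i\|\le\epsilon\sqrt d\big)\le\big(C\epsilon\sqrt{\log d}\big)^{d-1}.$$
By a union bound, with probability $1-C/n$, all $i\ne j$ satisfy
$$|x_i\cdot u_j|\le C\log n,\qquad\|\Pi_jx_i\|\ge c\sqrt d\,\Lambda^{-6}.$$
On this event, $\mu=\max_{i\ne j}|u_i\cdot u_j|$ satisfies $\mu/\sqrt{1-\mu^2}\le C\Lambda^7/\sqrt d$. Lemma 6 therefore applies to every subset of the sample with $D=C\Lambda^7$.

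If $\lambda$ is dual feasible, then $\beta_i=\lambda_iy_i\|x_i\|/2$ satisfies the hypothesis of Lemma 6, because $|t|=\sigma(t)+\sigma(-t)$. The dual is thus bounded, and the minimax identity in the proof of Lemma 1 shows that (1) is feasible. An optimal $\lambda$ has sum $B$ and at most $m$ nonzero entries. Applying Lemma 6 to its support gives
$$dB^2\le C\Lambda^C(m+d). \tag{17}$$

### B.3 Isoperimetry forces a large norm

Put $B_0=c_0\big(\rho n/(d\log^6n)\big)^{1/3}$, with $c_0$ a small absolute constant. If $B_0<1$, the bound in Theorem 2 is nonpositive for a suitable $C$. So assume $B_0\ge1$.

We use the zero-training-loss case of Srebro et al. (2010, Theorem 1). Suppose a loss takes values in $[0,1]$ and has second derivative bounded by $C$, and the class has worst-case Rademacher complexity $\mathcal R_n$. Then, with probability $1-1/n$, every function with zero training loss has risk at most $C(\mathcal R_n^2\log^3n+n^{-1}\log n)$.

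Choose a smooth loss that equals $1$ for margins at most $1/2$ and $0$ for margins at least $1$. Replace inputs of norm above $C\sqrt d\log n$ by zero. This affects probability mass at most $n^{-2}$, and with probability $1-1/n$ it affects no training sample. By contraction, networks of total weight at most $B_0$ then have $\mathcal R_n\le CB_0\sqrt{d/n}\log n$. So, with probability $1-C/n$, every feasible network of total weight at most $B_0$ satisfies
$$\epsilon(\Phi):=\Pr\big(y\Phi(x)<1/2\big)\le CB_0^2\,d\log^5n\,/\,n. \tag{18}$$

Conversely, suppose $\epsilon(\Phi)<\rho/2$. Then $\{\Phi\ge1/2\}$ and $\{\Phi\le-1/2\}$ each have probability at least $\rho/2$. Apply (16) to $\Phi$ clipped to $[-1/2,1/2]$:
$$\rho/2\le C\sqrt{\log d}\,B_0\Pr(|\Phi|<1/2)\le C\sqrt{\log d}\,B_0\,\epsilon(\Phi).$$
Whether or not $\epsilon(\Phi)<\rho/2$, we obtain $\epsilon(\Phi)\ge c\rho/(B_0\sqrt{\log n})$. For small $c_0$, this contradicts (18). Hence $B>B_0$, and (17) proves the theorem. ∎

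## C Proof of Theorem 3

**Part a).** Let $e=\big(0,\ M^{-1/2}\sum_ae_a\otimes(1,0,0)\big)$. This is a unit vector with $e\cdot x(\theta,a)=\sqrt\eta$. So $w^*=(e,-e)/\sqrt\eta$, with $b=0$, has margin exactly $1$ on the whole support.

Suppose each quadrant of each of the $2M$ circles contains a sample. This fails with probability at most $8Me^{-n/(8M)}\le2de^{-n/(2d)}$. On each circle, $0$ is then a convex combination of the sampled vectors $c(\theta_i)$. Averaging over the circles, $(\sqrt\eta e,0)$ lies in the convex hull of the positive samples, and $(0,\sqrt\eta e)$ lies in that of the negative samples.

Every feasible $(w,b)$ therefore satisfies $w\cdot(e,-e)\ge2/\sqrt\eta$. By Cauchy–Schwarz, $(w^*,0)$ is the unique optimum. A fixed classifier gives advantage zero. Substituting it for the trained one changes each of the two acceptance probabilities by at most the failure probability.

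**Part b).** By the KKT conditions, the solution $(w,b)$ is a nonnegative combination of the vectors $y_i(x_i,1)$ whose constraints are tight. By Carathéodory's theorem, at most $d+1$ of them are needed. Deleting any other sample leaves the solution unchanged. By symmetry, deleting the first sample changes it with probability at most $(d+1)/n$.

Let $z,z',z_2,\dots,z_n$ be i.i.d., and let $z$ be the target. In the member experiment, train on $z,z_2,\dots,z_n$. In the non-member experiment, train on $z',z_2,\dots,z_n$. Except with probability $2(d+1)/n$, both models equal the one trained on $z_2,\dots,z_n$. The attacker then sees the same input in both experiments.

**Part c).** Almost surely, no affine hyperplane contains more than $d$ inputs. A level set of the absolute value of a nonconstant affine function consists of at most two hyperplanes. ∎
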